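\documentclass[12pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,natbib}

\def\E{\mathrm{E}}
\def\pr{\mathrm{P}}
\def\sign{\mathrm{sign}}
\def\sech{\mathrm{sech}}
\def\R{\mathbb{R}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\def\cT{\mathcal{T}}
\def\cV{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A sharp threshold for iterative sure screening\\ with estimating equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative screening is meant to find important covariates that marginal screening misses. Its theory rests on the decrease of a loss function, but many estimating equations are not the gradient of any loss. Zhao and Li proposed iEEScreen, which screens by boosting the estimating equation itself, and left its analysis open. In this paper we determine exactly how far from a gradient the equation may be. For strongly monotone, Lipschitz equations we measure this distance by a scale-free number $\kappa$. If $\kappa\leq1$, iEEScreen has the sure screening property with no condition on marginal signals, and the size of the screened model does not depend on the number of covariates. The guarantee is finite-sample and covers discontinuous U-statistic equations. For every $\kappa>1$ there are well-conditioned equations, with a single strong signal, on which iEEScreen never selects that signal or first selects a fixed fraction of all the covariates, however small the step size and however large the sample. We also show that this failure can occur for linear equations.

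Keywords: Boosting; Estimating equations; Iterative screening; Monotone operators; Ultra-high-dimensional data
\end{abstract}

\section{Introduction}
\label{sec:intro}
When the number of covariates $p$ greatly exceeds the sample size $n$, it is common to discard most of them before fitting a model. Marginal screening \citep{FanLv2008} does this quickly, but it loses any important covariate whose marginal association with the outcome is cancelled by correlation with other covariates. The usual remedy is to iterate, screening repeatedly while adjusting for the covariates already selected \citep{FanLv2008,FanSamworthWu2009}.

\citet{ZhaoLi2011} brought these ideas to general estimating equations. Their marginal procedure, EEScreen, ranks covariates by the components of the estimating function at zero, and they proved that it achieves sure screening under a marginal signal condition. They also observed that the EEBoost algorithm of \citet{Wolfson2011} is an iterative form of EEScreen, which they named iEEScreen, and suggested that this link might lead to a theory of iterative screening. In their simulations iEEScreen was much more accurate than the marginal methods, but it sometimes stalled before finding every important covariate. They gave no guarantee for it.

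A good deal is known when there is a loss function. For least squares, sure screening without marginal signals has been proved for forward regression \citep{Wang2009} and for several forms of iterative screening \citep{ZhangJiangLan2018}. In that setting EEBoost is forward stagewise regression \citep{Efron2004}, and the convergence of this and related boosting methods has been studied in depth \citep{ZhangYu2005,Buhlmann2006,LuoSpindlerKueck2016,Freund2017}. These analyses all track the decrease of the loss.

On the other hand, a main reason to use estimating equations is that no loss is needed. Instrumental variable equations and generalized estimating equations typically have asymmetric Jacobians, so they are not gradients. \citet{Wolfson2011} related the EEBoost path to that of an $\ell_1$-constrained projected likelihood, but did not study screening. For asymmetric systems, greedy coordinate methods have been analyzed under generalized diagonal dominance \citep{FrommerSzyld2022}, or after adding an extragradient correction \citep{LiuXia2025}. For an antisymmetric linear equation, EEBoost is fictitious play in a zero-sum game, where the classical bound deteriorates rapidly with the dimension \citep{Robinson1951} and slow convergence does occur \citep{DaskalakisPan2014,Abernethy2026}. We know of no dimension-free screening guarantee for EEBoost in the absence of a loss.

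In this paper we give such a guarantee and find its exact limit. We say that the expected estimating function has defect at most $\kappa$ if it differs from some gradient field by at most $\kappa$ times the distance to the true parameter, in the norm defined by its own strong monotonicity. For a linear equation, $\kappa$ is the size of the antisymmetric part of the Jacobian relative to the symmetric part. We prove that iEEScreen is a sure screening method whenever $\kappa\leq1$, whatever the condition number, and that this statement is false for every $\kappa>1$.

Several ingredients have precedents. The bound of the squared error by the largest score times the $\ell_1$ length of the path is from \citet{DeVoreTemlyakov1996}. The decrease of the largest score in continuous time parallels the Lyapunov argument for best response dynamics in stable games \citep{HofbauerSandholm2009}. Slow paths for matching pursuit were designed by \citet{LivshitzTemlyakov2003} and \citet{KlusowskiSiegel2023}, and smoothed maxima of affine functions \citep{Nesterov2005} are a standard tool for lower bounds in optimization \citep{GuzmanNemirovski2015}. What we add is a Lyapunov function that replaces the missing loss, a dimension-free way to carry it over to finite steps and noisy scores, and a construction showing that its constant cannot be improved.

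We describe iEEScreen and state its guarantees in Section~\ref{sec:ieescreen}, and we show that the threshold is sharp in Section~\ref{sec:sharp}. Section~\ref{sec:discussion} contains a discussion, and all proofs are in the Appendix.

\section{Sure screening with iEEScreen}
\label{sec:ieescreen}
\subsection{Method}
\label{sec:method}
Let $U(\beta)$ be a $p\times1$ estimating function computed from independent and identically distributed units $Z_1,\ldots,Z_n$. Let $u(\beta)=\E\{U(\beta)\}$, so that $u(\beta_0)=0$ at the true parameter. We orient $U$ like a score, so that a positive $U_j$ calls for a larger $\beta_j$, and we refer to its components as scores. The important covariates are $\cM=\{j:\beta_{0j}\neq0\}$, and $\beta_{\min}=\min_{j\in\cM}|\beta_{0j}|$. We fix a number $B\geq\max(1,\|\beta_0\|_1)$. All of these quantities may depend on $n$.

Given a step size $\epsilon>0$ and a threshold $\gamma\in(0,1]$, iEEScreen proceeds as follows.
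\begin{enumerate}
  \item Start from $\beta=0$.
  \item While $\|U(\beta)\|_\infty\geq\gamma$,
  \begin{enumerate}
    \item find an index $j$ that maximizes $|U_j(\beta)|$, breaking ties in any way;
    \item add $\epsilon\cdot\sign\{U_j(\beta)\}$ to $\beta_j$.
  \end{enumerate}
  \item Return the final value $\hat{\beta}$ and the set $\hat{\cM}$ of all indices selected in step 2(a).
\end{enumerate}
The path is that of EEBoost. \citet{ZhaoLi2011} stop it by generalized cross-validation, which requires some measure of fit. The rule above uses only $U$.

\subsection{Theoretical properties}
\label{sec:theory}
We need two assumptions on $u$. They are required only on a convex set $\cB$ that contains every point within $\ell_1$ distance 1 of
\[
\cD=\{\beta:u(\beta)^T(\beta_0-\beta)\leq12B\|u(0)\|_\infty\}.
\]
Note that $\cD$ contains $0$ and $\beta_0$. One may always take $\cB=\R^p$, but a smaller set is useful when $u$ is bounded. For a symmetric positive definite matrix $H$ we write $\|v\|_H=(v^THv)^{1/2}$.

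\begin{assumption}
\label{ass:monotone}
There are constants $\mu>0$ and $L\geq1$ and a symmetric matrix $H$ with eigenvalues in $[\mu,L]$ such that for all $\beta,\beta'\in\cB$,
\[
\{u(\beta')-u(\beta)\}^T(\beta-\beta')\geq\|\beta-\beta'\|_H^2,
\qquad
\|u(\beta)-u(\beta')\|_2\leq L\|\beta-\beta'\|_2.
\]
\end{assumption}

\begin{assumption}
\label{ass:defect}
There are a constant $\kappa\geq0$ and a continuously differentiable function $F$ such that for all $\beta\in\cB$ and $v\in\R^p$,
\[
|v^T\{u(\beta)+\nabla F(\beta)\}|\leq\kappa\|v\|_H\|\beta-\beta_0\|_H.
\]
\end{assumption}

Assumption~\ref{ass:monotone} says that $-u$ is strongly monotone and Lipschitz. For least squares it is the familiar bound on the eigenvalues of the population covariance matrix. Assumption~\ref{ass:defect} defines the defect $\kappa$. The function $F$ appears only in the analysis and may depend on $\beta_0$. Assumption~\ref{ass:monotone} implies Assumption~\ref{ass:defect} with $F=0$ and $\kappa=L/\mu$, so the only question is how large $\kappa$ is.

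Our first result is deterministic. Put $T=48LB^2/\gamma$, and let
\[
\eta=\max\{\|U(\beta)-u(\beta)\|_\infty:\beta\in\epsilon\mathbb{Z}^p,\ \|\beta\|_1\leq T\}.
\]

\begin{theorem}
\label{thm:main}
Suppose that Assumptions~\ref{ass:monotone} and \ref{ass:defect} hold with $\kappa\leq1$. There are positive constants $a$, $c_1$, $C_1$, and $C_2$, depending only on $\mu$ and $L$, with the following property. If
\[
\max(\epsilon,\eta)\leq\bar{\eta}:=c_1(\gamma/B)^{C_1},
\]
then iEEScreen stops within $T/\epsilon$ steps, and
\[
\|\hat{\beta}-\beta_0\|_2\leq C_2B(\gamma/B)^a,
\qquad
|\hat{\cM}|\leq C_2B^2/\gamma^2.
\]
\end{theorem}

Nothing in Theorem~\ref{thm:main} depends on $p$, including the permitted step size. The bound on $|\hat{\cM}|$ does not depend on $\epsilon$ either. It has the same order $\gamma^{-2}$ as the bound of \citet{ZhaoLi2011} for a single marginal screening.

The source of the constant 1 is easiest to see when $\epsilon=\eta=0$. Let $t$ be the $\ell_1$ length of the path, $\tau=B+t$, $\lambda=\|u(\beta)\|_\infty$, and $R=\|\beta-\beta_0\|_H$. Formally, monotonicity gives $R^2\leq\lambda\tau$ and $\dot{\lambda}\leq-\|\dot{\beta}\|_H^2$, while Assumption~\ref{ass:defect} gives $\dot{F}\leq-\lambda+\kappa R\|\dot{\beta}\|_H$. The function $F$ can therefore increase, but only when the path moves quickly, and then $\lambda$ must fall. Indeed,
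\[
\frac{d}{dt}\left(F+\frac{\tau\lambda}{2}\right)
\leq-\frac{\lambda}{2}+\kappa(\lambda\tau)^{1/2}\|\dot{\beta}\|_H-\frac{\tau}{2}\|\dot{\beta}\|_H^2
\leq-\frac{1-\kappa^2}{2}\lambda.
\]
The proof makes this rigorous for the actual algorithm, along which $\lambda$ is not monotone, and extracts an additional gain that covers $\kappa=1$.

To control $\eta$ we use the U-statistic framework of \citet{ZhaoLi2011}.

\begin{assumption}
\label{ass:ustat}
For each $j$ and $\beta$, $U_j(\beta)$ is a U-statistic of order $m$ whose kernel is bounded in absolute value by $b(1+\|\beta\|_1)$.
\end{assumption}

\begin{theorem}
\label{thm:sure}
Under Assumptions~\ref{ass:monotone}--\ref{ass:ustat} with $\kappa\leq1$, if $\epsilon\leq\bar{\eta}$ and $\beta_{\min}>C_2B(\gamma/B)^a$, then
\[
\pr\left(\cM\subseteq\hat{\cM},\ |\hat{\cM}|\leq\frac{C_2B^2}{\gamma^2}\right)
\geq1-2p(2p+1)^{T/\epsilon}\exp\left\{-\frac{\lfloor n/m\rfloor\bar{\eta}^2}{2b^2(1+T)^2}\right\}.
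\]
\end{theorem}

Theorem~\ref{thm:sure} places no condition on the marginal signals $u_j(0)$, which may vanish for important covariates. The sample equation need not be continuous or monotone, and need not have a root.

\subsection{Examples}
\label{sec:examples}
If $u$ is a gradient then $\kappa=0$. This is so for likelihood scores, and for the population versions of the $t$-year survival and accelerated failure time equations studied by \citet{ZhaoLi2011}.

More generally, suppose that $u$ is continuously differentiable, and let $K(\beta)$ be the antisymmetric part of $-\partial u/\partial\beta$. Put $d=\beta-\beta_0$ and $F(\beta)=-\int_0^1u(\beta_0+sd)^Td\,ds$. Differentiating $F$, and writing $u(\beta)$ as the integral of the derivative of $s\mapsto su(\beta_0+sd)$, we find that
\[
u(\beta)+\nabla F(\beta)=-\int_0^12sK(\beta_0+sd)d\,ds.
\]
Assumption~\ref{ass:defect} therefore holds with
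\[
\kappa=\sup_{\beta\in\cB}\|H^{-1/2}K(\beta)H^{-1/2}\|_2.
\]
This applies to generalized estimating equations, whose expected Jacobian is symmetric at $\beta_0$ but generally not elsewhere \citep[Section 9.3]{McCullaghNelder1989}.

For linear regression with covariates $X_i$ and instruments $W_i$, we have $u(\beta)=A(\beta_0-\beta)$ with $A=\E(W_iX_i^T)$. We can take $H$ and $K$ to be the symmetric and antisymmetric parts of $A$. The condition $\kappa\leq1$ then says that the numerical range of $A$ lies within 45 degrees of the positive real axis.

\subsection{Choosing $\gamma$ and $\epsilon$}
\label{sec:tuning}
Let $r=\min(1,\beta_{\min})/B$. Take $\gamma$ to be a small constant times $r^{1/a}$, and take $\epsilon=\bar{\eta}$. Then Theorem~\ref{thm:sure} shows that iEEScreen retains all of the important covariates, in a model of size at most $Cr^{-C}$, with probability at least
\[
1-\exp(Cr^{-C}\log p-cr^C\lfloor n/m\rfloor),
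\]
where $c$ and $C$ depend only on $\mu$, $L$, and $b$. For fixed signals the screened model has bounded size whenever $\log p=o(n/m)$. If $1/r$ grows like a sufficiently small power of $n$, then $\log p$ can still grow like a power of $n$. Because $\hat{\cM}$ only grows along the path, any later stopping time also gives sure screening.

\section{Sharpness of the threshold}
\label{sec:sharp}
Assumption~\ref{ass:monotone} alone makes $\beta_0$ the unique and stable root of $u$, so one might expect the restriction $\kappa\leq1$ to be an artifact of the proof. It is not. The next two results concern the entire EEBoost path, so they apply to every stopping rule.

\begin{theorem}
\label{thm:sharp}
For every $\kappa>1$ there are positive constants $\mu$, $L$, $\epsilon_0$, $c$, and $C$, depending only on $\kappa$, with the following property. For every $\epsilon\leq\epsilon_0$ and $p\geq4$ there is a function $u$, with root $\beta_0=(1,0,\ldots,0)^T$, that satisfies Assumptions~\ref{ass:monotone} and \ref{ass:defect} on $\R^p$, and such that whenever $\sup_\beta\|U(\beta)-u(\beta)\|_\infty\leq c\epsilon$,
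\begin{enumerate}
  \item iEEScreen does not select covariate 1 before it has selected $cp$ other covariates;
  \item if $p\geq C\epsilon^{-3}$, iEEScreen never selects covariate 1.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:sharp} includes the noiseless case $U=u$. It also includes the moment equation $U(\beta)=u(\beta)+n^{-1}\sum_iZ_i$, where the components of $Z_i$ have mean zero and lie in $[-1,1]$. This equation satisfies Assumption~\ref{ass:ustat}, and the failure has probability at least $1-2p\exp(-nc^2\epsilon^2/2)$. Thus the conclusions of Theorems~\ref{thm:main} and \ref{thm:sure} hold for all $\mu$ and $L$ if and only if $\kappa\leq1$.

The example is statistically easy. It has $u_1(0)\geq1$ and $\|u(0)\|_2\leq L$, so marginal EEScreen finds covariate 1 in a model of bounded size. The damage is done by iterating. Fitting one block of unimportant covariates creates a score in a second, larger block, fitting that block creates a score in a third, and so on. The largest score decreases because it is being spread over more covariates, while $\beta$ moves away from $\beta_0$.

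Reaching the exact threshold requires a carefully designed nonlinear equation in our proof, but the same cascade occurs for an explicit linear one.

\begin{theorem}
\label{thm:linear}
There are absolute constants $\mu$ and $L$, and for arbitrarily large $p$ a $p\times p$ matrix $A$, with the following property. The function $u(\beta)=A(\beta_0-\beta)$ with $\beta_0=(1,0,\ldots,0)^T$ satisfies Assumption~\ref{ass:monotone}, and if $\epsilon$ and $\sup_\beta\|U(\beta)-u(\beta)\|_\infty$ are small enough, depending on $p$, then the EEBoost path selects all $p-1$ unimportant covariates before the important one.
\end{theorem}

\section{Discussion}
\label{sec:discussion}
We have shown that the link between screening and boosting noticed by \citet{ZhaoLi2011} does yield a theory of iterative screening, and that this theory does not need a loss function. It does need the estimating equation to be close enough to a gradient, and the permitted distance is exactly $\kappa=1$. Beyond that point, neither a smaller step nor a larger sample restores a guarantee over the class.

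This has a practical consequence. Multiplying an estimating equation by an invertible matrix leaves its root unchanged, but changes $\kappa$. Choices that are immaterial to the root, such as how instruments are paired with covariates, can therefore decide whether iterative screening works. Our counterexamples do not explain the stalling seen by \citet{ZhaoLi2011}, whose population equations have $\kappa=0$.

Some questions remain. The exponents in Theorem~\ref{thm:main} depend on $L/\mu$, and we have not tried to optimize them. The threshold is sharp over the class defined by Assumptions~\ref{ass:monotone} and \ref{ass:defect}. Within the subclass of linear equations, our results show that the threshold is finite and at least 1, but they do not determine it.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{pf:main}
\subsection{The largest score along a nearly greedy path}
The following lemma is a robust form of the inequality $\dot{\lambda}\leq-\|\dot{\beta}\|_H^2$. It uses only Assumption~\ref{ass:monotone}.

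\begin{lemma}
\label{lem:energy}
For $0<\delta\leq1/2$ there are $c,C>0$, depending only on $\delta$, $\mu$, and $L$, with the following property. Let $0<w\leq1$, let $x:[0,w]\to\cB$ be piecewise linear with $\|\dot{x}\|_1=1$, and put $\lambda(t)=\|u\{x(t)\}\|_\infty$. If $u\{x(t)\}^T\dot{x}(t)\geq\lambda(t)-\eta'$ almost everywhere, with $0\leq\eta'\leq cw^C$, then
\[
(1-\delta)\|x(w)-x(0)\|_H^2/w\leq\lambda(0)-\lambda(w)+8Lw^2.
\]
\end{lemma}

\noindent\emph{Proof.} Extend $x$ to be constant on either side of $[0,w]$. Note that $\lambda$ is $L$-Lipschitz and $\|\dot{x}\|_H^2\leq L$. For $0<h\leq w$ let $v_h(t)=x(t+h)-x(t)$, and let
\[
\Gamma_h(t)=\int_t^{t+h}u\{x(s)\}^T\dot{x}(s)\,ds-\int_0^1u\{x(t)+sv_h(t)\}^Tv_h(t)\,ds
\]
be the difference between the line integrals of $u$ along the path and along its chord. Define
\[
e(h)=h^{-2}\int_\R\|v_h(t)\|_H^2\,dt,\qquad G(h)=h^{-2}\int_\R|\Gamma_h(t)|\,dt.
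\]
Both integrands vanish outside $[-h,w]$. Subtracting the constant $u\{x(t)\}$ inside the two line integrals shows that $|\Gamma_h|\leq2Lh^2$. Hence $e(h)\leq2L$ and $G(h)\leq4L$. Since $\int v_h=h\{x(w)-x(0)\}$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:elower}
e(h)\geq\frac{\|x(w)-x(0)\|_H^2}{w+h}\geq\frac{\|x(w)-x(0)\|_H^2}{w}-Lh.
\end{equation}

For $0\leq t\leq w-h$, the integral along the path is at least $\int_0^h\lambda(t+s)\,ds-\eta'h$. By monotonicity, the integral along the chord is at most $\lambda(t)h-\|v_h(t)\|_H^2/2$. Thus
\[
\|v_h(t)\|_H^2\leq2\int_0^h\{\lambda(t)-\lambda(t+s)\}\,ds+2\eta'h+2|\Gamma_h(t)|.
\]
We integrate over these $t$, using $\int_0^{w-h}\{\lambda(t)-\lambda(t+s)\}\,dt\leq s\{\lambda(0)-\lambda(w)+2Lh\}$. The remaining values of $t$ contribute at most $2Lh$ to $e(h)$, so
\begin{equation}
\label{eq:eupper}
e(h)\leq\lambda(0)-\lambda(w)+4Lh+2\eta'/h+2G(h).
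\end{equation}

It remains to find a scale at which $G$ is small compared with $e$. Put $v=v_h(t)$ and $v'=v_h(t+h)$. Let $y(s)$, $0\leq s\leq2$, be the broken line through $x(t)$, $x(t+h)$, and $x(t+2h)$, and let $\bar{y}(s)=x(t)+s(v+v')/2$. Because $\dot{y}-\dot{\bar{y}}$ integrates to zero,
\begin{align*}
&\Gamma_{2h}(t)-\Gamma_h(t)-\Gamma_h(t+h)\\
&\qquad=\int_0^2\{u(y)-u(\bar{y})\}^T\dot{\bar{y}}\,ds+\int_0^2[u(y)-u\{y(1)\}]^T(\dot{y}-\dot{\bar{y}})\,ds.
\end{align*}
Each term on the right is at most $L\|v-v'\|_2(\|v\|_2+\|v'\|_2)/4$ in absolute value. By the parallelogram law, $\int\|v-v'\|_H^2\,dt=4h^2\{e(h)-e(2h)\}$. Therefore $e(2h)\leq e(h)$, and by the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:Grec}
G(2h)\leq\frac{1}{2}G(h)+\frac{L}{2\mu}[e(h)\{e(h)-e(2h)\}]^{1/2}.
\end{equation}

For $j\geq0$ let $h_j=2^{-j}w^2$ and $E_j=e(h_j)+w^2$. The $E_j$ are nondecreasing and lie in $[w^2,3L]$. Let $\delta'=\{\delta\mu/(12L)\}^2$, and choose $j$ to maximize $(1+\delta')^{-j}E_j$. Then $(1+\delta')^j\leq3L/w^2$, so $h_j$ is at least a constant times a fixed power of $w$. We can thus choose $c$ and $C$ so that $\eta'\leq w^2h_j$. Moreover, $E_{j+i}\leq(1+\delta')^iE_j$ and $E_{j+i}-E_j\leq i\delta'(1+\delta')^iE_j$. Iterating (\ref{eq:Grec}) gives
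\[
G(h_j)\leq\frac{L}{\mu}\sum_{i\geq1}2^{-i}\{E_{j+i}(E_{j+i}-E_j)\}^{1/2}
\leq\frac{L}{\mu}\sqrt{\delta'}E_j\sum_{i\geq1}i(2/3)^i=\frac{\delta}{2}E_j.
\]
The lemma follows from (\ref{eq:elower}) and (\ref{eq:eupper}) with $h=h_j$. \hfill$\square$

\subsection{The Lyapunov function}
We may take $\kappa=1$ and $F(\beta_0)=0$. Integrating $\nabla F$ along the segment from $\beta_0$ to $\beta\in\cB$, and using both assumptions, gives
\begin{equation}
\label{eq:Fbounds}
0\leq F(\beta)\leq u(\beta)^T(\beta_0-\beta).
\end{equation}
Indeed, with $d=\beta-\beta_0$, the quantity $-u(\beta_0+sd)^Td$ lies between $s\|d\|_H^2$ and $-u(\beta)^Td-(1-s)\|d\|_H^2$, and it differs from $\nabla F(\beta_0+sd)^Td$ by at most $s\|d\|_H^2$.

Set
\[
\chi=\frac{\mu}{100L},\qquad\delta=\frac{\chi}{160},\qquad w=\frac{\delta\gamma}{26LT}.
\]
Then $w$ is a constant multiple of $(\gamma/B)^2$. We choose $c_1$ and $C_1$ so that $\eta'=2\eta+2L\epsilon$ is at most $w$ and satisfies the condition of Lemma~\ref{lem:energy}.

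Let $x(t)$ interpolate the iterates linearly, with each step taking time $\epsilon$, and let $t^*\leq\infty$ be the stopping time. If $t^*=0$, then $\hat{\cM}$ is empty and $\mu\|\beta_0\|_2^2\leq u(0)^T\beta_0\leq2\gamma B$, so the theorem holds. Suppose that $t^*>0$. Write $x_i=x(iw)$, and let $N$ be the largest integer such that $Nw\leq\min(t^*,T)$ and $x_0,\ldots,x_{N-1}\in\cD$. On $[0,Nw]$ the path lies in $\cB$. By the selection and stopping rules it satisfies
\[
u\{x(t)\}^T\dot{x}(t)\geq\lambda(t)-\eta',\qquad\lambda(t):=\|u\{x(t)\}\|_\infty\geq\gamma/2.
\]

For $i\leq N$ define
\[
\tau_i=B+iw,\qquad R_i=\|x_i-\beta_0\|_H,\qquad\Lambda_i=\lambda(iw)+8Lw^2(N-i),
\]
and for $i<N$ let $d_i=\|x_{i+1}-x_i\|_H$ and $D_i=\Lambda_i-\Lambda_{i+1}$. Lemma~\ref{lem:energy} gives
\begin{equation}
\label{eq:energy}
(1-\delta)d_i^2\leq wD_i.
\end{equation}
In particular $\Lambda_i$ is nonincreasing, and for $l\leq i$,
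\begin{equation}
\label{eq:length}
\Big(\sum_{l\leq j<i}d_j\Big)^2\leq2(\tau_i-\tau_l)(\Lambda_l-\Lambda_i).
\end{equation}
The Lipschitz condition gives $u(x_i)^T(x_{i+1}-x_i)\geq w\{\lambda(iw)-3Lw\}\geq0$. Integrating $\nabla F$ along the chord from $x_i$ to $x_{i+1}$, and using $13LwT=\delta\gamma/2\leq\delta\Lambda_i$, we obtain
\begin{align}
F(x_{i+1})-F(x_i)&\leq-u(x_i)^T(x_{i+1}-x_i)+d_iR_i+2Lw^2\nonumber\\
&\leq-(1-\delta)w\Lambda_i+d_iR_i.\label{eq:Fstep}
\end{align}
Next, for $l\leq i$,
\[
R_i^2\leq u(x_i)^T(\beta_0-x_i)\leq u(x_i)^T(\beta_0-x_l)+\sum_{l\leq j<i}\{u(x_j)-u(x_i)\}^T(x_{j+1}-x_j).
\]
Since $\|\beta_0-x_l\|_1\leq\tau_l$, it follows from (\ref{eq:length}) that
\begin{equation}
\label{eq:R}
R_i^2\leq\Lambda_i\tau_l+(2L/\mu)(\tau_i-\tau_l)(\Lambda_l-\Lambda_i).
\end{equation}
Taking $l=i$ gives $R_i^2\leq\Lambda_i\tau_i$.

Our Lyapunov function is $V_i=F(x_i)+\tau_i\Lambda_i/2$. By (\ref{eq:Fbounds}) and (\ref{eq:Fstep}),
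\begin{gather}
\tau_i\Lambda_i/2\leq V_i\leq3\tau_i\Lambda_i/2,\label{eq:Vbounds}\\
V_{i+1}-V_i\leq-(1/2-\delta)w\Lambda_i+d_iR_i-\tau_iD_i/2.\label{eq:Vstep}
\end{gather}

\subsection{Contraction}
Divide the indices into consecutive epochs, starting from 0. An epoch that starts at $l$ ends at the first $r$ with $\tau_r\geq(1+\chi)\tau_l$. Its duration $\ell=\tau_r-\tau_l$ lies in $[\chi\tau_l,2\chi\tau_l]$, and $w\leq\ell/2$. Consider an epoch with $r\leq N$.

Suppose first that $\Lambda_l-\Lambda_r\leq20\chi\Lambda_l$. Throughout the epoch we then have $\Lambda_i\geq4\Lambda_l/5$ and $(2L/\mu)(\Lambda_l-\Lambda_i)\leq\Lambda_i/2$, so (\ref{eq:R}) gives $R_i^2\leq\Lambda_i\tau_i-\Lambda_i(\tau_i-\tau_l)/2$. By (\ref{eq:energy}),
\[
d_iR_i\leq\frac{\tau_iD_i}{2}+\frac{wR_i^2}{2(1-\delta)\tau_i}.
\]
Hence $V_{i+1}-V_i\leq w\Lambda_i\{2\delta-(\tau_i-\tau_l)/(4\tau_i)\}$. Since $\sum_{l\leq i<r}w(\tau_i-\tau_l)\geq\ell^2/4$ and $\tau_i\leq2\tau_l$,
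\[
V_r-V_l\leq\Lambda_l\ell\{2\delta-\ell/(40\tau_l)\}\leq-\chi^2\tau_l\Lambda_l/80.
\]

Suppose instead that $\Lambda_l-\Lambda_r>20\chi\Lambda_l$. Now we use
\[
d_iR_i\leq\frac{\tau_iD_i}{4}+\frac{wR_i^2}{(1-\delta)\tau_i}\leq\frac{\tau_iD_i}{4}+2w\Lambda_i.
\]
Summing (\ref{eq:Vstep}) gives $V_r-V_l\leq2\ell\Lambda_l-\tau_l(\Lambda_l-\Lambda_r)/4\leq-\chi\tau_l\Lambda_l$.

In both cases (\ref{eq:Vbounds}) yields
\begin{equation}
\label{eq:contract}
V_r\leq(1-\chi^2/120)V_l.
\end{equation}
With $a_0=\chi/240$, it follows that $V_l\leq V_0(B/\tau_l)^{a_0}$ at the start of every epoch. Also $\Lambda_0\leq2\lambda(0)$, so $V_0\leq3B\lambda(0)$. If $l$ is the last start of an epoch with $l\leq N$, then
\[
u(x_N)^T(\beta_0-x_N)\leq\tau_N\Lambda_N\leq2\tau_l\Lambda_l\leq4V_l\leq12B\lambda(0)(B/\tau_l)^{a_0}.
\]
Thus $x_N\in\cD$. Since $\Lambda_N\geq\gamma/2$, $\lambda(0)\leq LB$, and $\tau_N\leq2\tau_l$, we also get
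\begin{equation}
\label{eq:tauN}
(\tau_N/B)^{1+a_0}\leq48LB/\gamma.
\end{equation}
In particular $(N+1)w\leq\tau_N\leq T$. The maximality of $N$ now forces $t^*<(N+1)w\leq T$.

At the stopping time we have $\hat{\beta}\in\cB$ and $\|u(\hat{\beta})\|_\infty\leq2\gamma$. By (\ref{eq:tauN}),
\[
\mu\|\hat{\beta}-\beta_0\|_2^2\leq2\gamma(B+t^*)\leq4\gamma\tau_N\leq192LB^2(\gamma/B)^{a_0/(1+a_0)}.
\]
This is the error bound, with $a=a_0/(2+2a_0)$.

Finally, if $j\in\hat{\cM}$, then $|u_j(x_i)|\geq\gamma-\eta-Lw\geq\gamma/2$ at the last grid point $x_i$ before $j$ was selected. By Minkowski's inequality,
\[
\frac{\gamma}{2}|\hat{\cM}|^{1/2}\leq\Big\{\sum_j\max_{i\leq N}u_j(x_i)^2\Big\}^{1/2}\leq\|u(0)\|_2+L\mu^{-1/2}\sum_{i<N}d_i.
\]
By (\ref{eq:length}) and (\ref{eq:Vbounds}), the $d_i$ in a complete or incomplete epoch starting at $l$ sum to at most $V_l^{1/2}$. By (\ref{eq:contract}) and $V_0\leq3LB^2$, the right side is at most a constant times $B$. This proves the size bound.

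\section{Proof of Theorem~\ref{thm:sure}}
\label{pf:sure}
A U-statistic of order $m$ with kernel bounded by $b'$ deviates from its mean by more than $t$ with probability at most $2\exp\{-\lfloor n/m\rfloor t^2/(2b'^2)\}$ \citep{Hoeffding1963}. At most $(2p+1)^{T/\epsilon}$ points of $\epsilon\mathbb{Z}^p$ have $\ell_1$ norm at most $T$. A union bound over these points and the $p$ components, with $b'=b(1+T)$, shows that $\eta\leq\bar{\eta}$ with the stated probability. On that event Theorem~\ref{thm:main} gives the size bound and $\|\hat{\beta}-\beta_0\|_2<\beta_{\min}$. Hence $\hat{\beta}_j\neq0$ for every $j\in\cM$.

\section{Proof of Theorem~\ref{thm:sharp}}
\label{pf:sharp}
We place the path on an expanding helix and drive it with an antisymmetric operator. This operator has a large norm, but on the convex cone generated by the helix it does not increase lengths, and we apply it only after projecting onto that cone. We then add a convex function, which costs nothing in Assumption~\ref{ass:defect}, to keep the algorithm from returning to earlier covariates. No constant below depends on $\epsilon$ or $p$.

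\subsection{A profile function}
Let $\kappa_1=\{1+\min(\kappa,2)\}/2$, so that $1<\kappa_1<\kappa$. For $0\leq\nu\leq1/4$ and $y\geq0$ define
\[
q(y)=y^\nu\left\{\frac{2y}{1+y^2}+\kappa_1\frac{2y(1-y^2)}{(1+y^2)^2}\right\},\qquad f(y)=-q'(y).
\]
Then $q(0)=0$, $q(1)=1$, and $f(1)=\kappa_1-\nu$. Both $f(y)$ and $yf'(y)$ are bounded, and
\begin{equation}
\label{eq:past}
q(y)\geq y^{1+\nu}\geq1-(1+\nu)(1-y)\qquad(0\leq y\leq1).
\end{equation}
When $\nu=0$,
\[
f(y)=\kappa_1\frac{4(3y^2-1)}{(1+y^2)^3}-(\kappa_1-1)\frac{2(y^2-1)}{(1+y^2)^2}.
\]
The first fraction has derivative $48y(1-y^2)/(1+y^2)^4$, so it decreases from 1 to 0 on $[1,\infty)$. The second lies in $[0,1/4]$ there and has derivative 1 at $y=1$. Hence $f'(1)=1-\kappa_1<0$, and $\sup_{y\geq y_0}|f(y)|<f(1)$ for every $y_0>1$.

As $\nu\to0$, both $f$ and $f'$ converge uniformly on $[1/2,\infty)$. We can therefore fix $0<\nu<(\kappa_1-1)/2$ and $c_0,r_0>0$ such that
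\begin{equation}
\label{eq:future}
f(y)-|f(y')|\geq c_0\min(y'-y,1)\qquad(|y-1|\leq r_0,\ y'\geq y).
\end{equation}
Put $\bar{f}=(1+\kappa_1)/2$ and $\vartheta=f(1)-\bar{f}=\bar{f}-1-\nu>0$.

\subsection{Blocks and the helix}
Let $h>0$ be a small constant, to be fixed in Section~\ref{pf:scores}, and assume that $\epsilon\leq h$. Put $\tau_{-1}=0$, $\tau_0=\Delta_0=1$, and $\lambda_k=\tau_k^{2\nu-1}$. For $k\geq1$, as long as $\epsilon\leq h\lambda_{k-1}$, define
\[
n_k=\lfloor h\lambda_{k-1}/\epsilon\rfloor,\quad m_k=\lceil h\tau_{k-1}/(n_k\epsilon)\rceil,\quad\Delta_k=m_kn_k\epsilon,\quad\tau_k=\tau_{k-1}+\Delta_k.
\]
Writing $\asymp$ for equality up to constant factors, we have
\[
h\leq\Delta_k/\tau_{k-1}\leq2h,\qquad m_k\asymp\tau_k^{2-2\nu},\qquad\Delta_k^2/m_k\asymp\tau_k^{2\nu},\qquad\epsilon\leq n_k\epsilon\leq2h\lambda_k.
\]
Let $N$ be the largest $k$ for which $m_k$ is defined and $2+m_1+\cdots+m_k\leq p$. Since $m_1\leq2$, we have $N\geq1$. Choose disjoint blocks $I_1,\ldots,I_N\subseteq\{3,\ldots,p\}$ with $|I_k|=m_k$.

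Consider the complex functions of $\omega\in\R$ that are square integrable for the density $\sech(\pi\omega/2)/2$, whose characteristic function is $\sech$. We regard them as a real Hilbert space. Let $\xi(t)$ be the function $t^\nu\exp(\mathrm{i}\omega\log t)$, and let $D$ be multiplication by $\mathrm{i}\omega$. With $s=\log(t'/t)$,
\begin{gather}
\langle\xi(t),\xi(t')\rangle=(tt')^\nu\sech(s),\qquad\langle D\xi(t),D\xi(t')\rangle=-(tt')^\nu\sech''(s),\nonumber\\
\langle\xi(t)-\kappa_1D\xi(t),\xi(t')\rangle=(tt')^\nu\{\sech(s)+\kappa_1\sech'(s)\}=t^{2\nu}q(t'/t).\label{eq:helix}
\end{gather}
Put $\xi_k=\xi(\tau_k)$ and $\xi_{-1}=0$. Let $\cV$ be the real span of $\xi_0,\ldots,\xi_N$, and let $\cC$ be the cone of their nonnegative combinations. Let $\cK:\cV\to\cV$ be $D$ followed by orthogonal projection onto $\cV$. Then $\cK$ is antisymmetric. Because $|\sech''|=\sech\cdot|1-2\,\sech^2|\leq\sech$,
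\begin{equation}
\label{eq:cone}
\|\cK x\|\leq\|Dx\|\leq\|x\|\qquad(x\in\cC).
\end{equation}

The inequality of \citet{Ingham1936} states that if the real numbers $s_k$ are separated by at least $g$, and $\Omega>\pi/g$, then $\int_{-\Omega}^\Omega|\sum_ka_k\exp(\mathrm{i}\omega s_k)|^2d\omega\geq c(g,\Omega)\sum_k|a_k|^2$. We apply it to $s_k=\log\tau_k$, which are separated by at least $\log(1+h)$. The sums $\sum_l\sech(s_k-s_l)$ are bounded, which gives matching upper bounds for the two Gram matrices above. Thus $\|\sum_ka_k\xi_k\|^2\asymp\sum_k\tau_k^{2\nu}a_k^2$, and $\|\cK\|$ is bounded by a constant.

Put $e_k=(\xi_k-\xi_{k-1})/\Delta_k$. For $d\in\R^p$ let $z_0=-d_1$ and $z_k=\Delta_k^{-1}\sum_{i\in I_k}d_i$, with $z_{N+1}=0$, and define
\[
\cT d=\sum_{k=0}^N\Delta_kz_ke_k=\sum_{k=0}^N(z_k-z_{k+1})\xi_k.
\]
The weights $\tau_k^\nu$ grow geometrically and $z_k=\sum_{l\geq k}(z_l-z_{l+1})$. Young's convolution inequality therefore gives
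\begin{equation}
\label{eq:riesz}
\|\cT d\|^2\asymp\sum_k\tau_k^{2\nu}(z_k-z_{k+1})^2\asymp\sum_k\tau_k^{2\nu}z_k^2\asymp\|d-Pd\|_2^2,
\end{equation}
where $P$ is the orthogonal projection onto the kernel of $\cT$. Explicitly, $P$ sets coordinate 1 to zero, centers each block, and fixes all other coordinates. The matrix $H_0$ defined by $\|d\|_{H_0}^2=\|\cT d\|^2+\|Pd\|_2^2$ thus has eigenvalues bounded above and below by positive constants.

\subsection{Scores along the path}
\label{pf:scores}
For $1\leq k\leq N$, edge $k$ is the segment $x=(1-z)\xi_{k-1}+z\xi_k$, $0\leq z\leq1$. For $0\leq j\leq N$ define
\[
\sigma_j^0(x)=-\langle x-\kappa_1\cK x,e_j\rangle.
\]
By (\ref{eq:helix}), $\sigma_j^0(\xi_i)$ is $\lambda_i$ times the average of $f$ over $[\tau_{j-1}/\tau_i,\tau_j/\tau_i]$. If $2h\leq r_0$, then on edge $k$,
\begin{gather}
\sigma_k^0(x)=\{f(1)+O(h)\}\lambda_k,\qquad\sigma_j^0(x)=\sigma_j^0(\xi_{k-1})+O(h)\lambda_k,\label{eq:base1}\\
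\sigma_k^0(x)-|\sigma_j^0(x)|\geq c_0h\lambda_k/4\qquad(j>k),\label{eq:base2}
\end{gather}
where the $O(h)$ terms are uniform. By linearity it is enough to check these at the two endpoints. There (\ref{eq:base1}) follows from the boundedness of $f$ and $yf'$. Inequality (\ref{eq:base2}) follows by averaging (\ref{eq:future}), since $y'-y\geq h/2$ on the upper half of the $j$th interval.

Let $\zeta=\min(\vartheta/2,c_0h/8)$. We define affine functions $\ell_0,\ldots,\ell_N$ on $\cV$. Put $\ell_0=0$. For $k\geq1$ put $\ell_k(\xi_{k-1})=\zeta\tau_{k-1}^{2\nu}$, and let the slope of $\ell_k$ in the direction $e_j$ be
\[
g_{kj}=\begin{cases}
\sigma_j^0(\xi_{k-1})+\bar{f}\lambda_{k-1},&j<k,\\
\zeta(\tau_k^{2\nu}-\tau_{k-1}^{2\nu})/\Delta_k,&j=k,\\
0,&j>k.
\end{cases}
\]
Note that $0<g_{kk}\leq\zeta\lambda_k$ and $|g_{kj}|\leq C\lambda_k$. On edge $k$, (\ref{eq:base1}) gives
\begin{equation}
\label{eq:pure1}
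\sigma_k^0-g_{kk}=\{f(1)+O(h)\}\lambda_k,\qquad\sigma_j^0-g_{kj}=-\{\bar{f}+O(h)\}\lambda_k\quad(j<k).
\end{equation}
Put $\theta=\min(c_0/32,1/2)$. We now fix $h$ so small that $2h$, $c_0h$, and all of the $O(h)$ terms are less than $\vartheta/10$. Combining (\ref{eq:base2}) and (\ref{eq:pure1}), on edge $k$ we have
\begin{equation}
\label{eq:pure2}
(\sigma_k^0-g_{kk})-|\sigma_j^0-g_{kj}|\geq c_0h\lambda_k/8\geq2\theta n_k\epsilon\qquad(j\neq k).
\end{equation}

For $1\leq k<N$, consider the mixed scores $\sigma_j=\sigma_j^0(\xi_k)-(1-\pi)g_{kj}-\pi g_{k+1,j}$. By (\ref{eq:pure2}), $\sigma_k-\sigma_{k+1}$ is positive at $\pi=0$ and at most $-2\theta\epsilon$ at $\pi=1$. Let $\pi_k^*\in(0,1)$ be the value at which it equals $-\theta\epsilon$. For this value,
\begin{equation}
\label{eq:vertex}
\sigma_k=\sigma_{k+1}-\theta\epsilon>\epsilon,\qquad|\sigma_j|\leq\sigma_{k+1}-\theta\epsilon\quad(j\neq k+1).
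\end{equation}
To see this, note that $\sigma_{k+1}\geq\sigma_{k+1}^0-g_{k+1,k+1}$, and use (\ref{eq:pure2}) for $j>k+1$ and (\ref{eq:pure1}) for $j\leq k$.

\subsection{The convex correction}
We next construct a smooth convex function that has these slopes along the path. We have $\ell_k(\xi_i)=\zeta\tau_k^{2\nu}$ for $i\geq k\geq1$. For $-1\leq i\leq k-1$ put $y=\tau_i/\tau_{k-1}$. Summing the slopes and using (\ref{eq:helix}) and (\ref{eq:past}), we find that
\[
\ell_k(\xi_i)=\tau_{k-1}^{2\nu}\{\zeta+1-q(y)-\bar{f}(1-y)\}\leq\zeta\tau_i^{2\nu}-\frac{\vartheta}{2}\tau_{k-1}^{2\nu}(1-y).
\]
It follows that for some constant $c>0$ we have $\ell_k(0)\leq-c\tau_k^{2\nu}$ for $k\geq1$, and that on edge $k$, for $l\neq k$,
\begin{equation}
\label{eq:gaps}
\ell_k-\ell_l\geq c\max(\tau_k,\tau_l)^{2\nu}\times\begin{cases}z,&l=k-1\geq1,\\1-z,&l=k+1,\\1,&\text{otherwise}.\end{cases}
\end{equation}

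For a small constant $\rho>0$ let $\rho_k=\rho\tau_k^{2\nu}$. Define offsets by $o_0=o_1=0$ and $o_{k+1}=o_k+\pi_k^*(\rho_k+\rho_{k+1})-\rho_k$. Then $|o_k|\leq C\rho\tau_k^{2\nu}$, where $C$ does not depend on $\rho$. Let
\[
\Phi(x)=\max_\pi\sum_{l=0}^N\left[\pi_l\{\ell_l(x)+o_l\}-\rho_l\pi_l^2/2\right],
\]
where the maximum is over probability vectors. The maximizer $\pi(x)$ is unique, $\Phi$ is convex, and $\nabla\Phi(x)=\sum_l\pi_l(x)\nabla\ell_l$.

This gradient is Lipschitz. Indeed, for $v=\sum_j\Delta_jz_je_j$,
\[
\tau_k^{-\nu}|\langle\nabla\ell_k,v\rangle|\leq C\sum_{j\leq k}(\tau_j/\tau_k)^{1-\nu}\tau_j^\nu|z_j|.
\]
Young's inequality and (\ref{eq:riesz}) then give $\sum_k\langle\nabla\ell_k,v\rangle^2/\rho_k\leq C\|v\|^2/\rho$. By strong concavity in $\pi$,
\[
\sum_k\rho_k\{\pi_k(x)-\pi_k(x')\}^2\leq\sum_k\langle\nabla\ell_k,x-x'\rangle^2/\rho_k.
\]
The Cauchy--Schwarz inequality now shows that $\nabla\Phi$ has Lipschitz constant at most $C/\rho$.

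If $\pi_l(x)>0$, optimality requires that $\ell_k(x)-\ell_l(x)\leq|o_k|+|o_l|+\rho_k$ for every $k$. We can thus fix $\rho$ so small that $\pi_0(0)=1$, which gives $\nabla\Phi(0)=0$. By (\ref{eq:gaps}) we can also ensure that on edge $k$ the only index other than $k$ that can carry weight is $k-1\geq1$ when $z<1/3$, or $k+1$ when $z>2/3$. When the weight is confined to $k$ and $k+1$, the value of $\pi_{k+1}$ is
\[
\pi_k^*+(\ell_{k+1}-\ell_k)/(\rho_k+\rho_{k+1}),
\]
truncated to $[0,1]$. At $\xi_k$ this equals $\pi_k^*$.

Now put $\sigma_j(x)=\sigma_j^0(x)-\langle\nabla\Phi(x),e_j\rangle$. Edge $k$ splits into three intervals, on each of which all of the $\sigma_j$ are affine in $z$. On the middle interval $\pi_k=1$, so (\ref{eq:pure1}) and (\ref{eq:pure2}) apply. At the two ends of the edge (\ref{eq:vertex}) applies. The first interval is absent when $k=1$, and the last when $k=N$. The margin $\sigma_k-\max_{j\neq k}|\sigma_j|$ is concave on each interval. Hence throughout edge $k$,
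\begin{equation}
\label{eq:margin}
\sigma_k>\epsilon,\qquad\sigma_k-\max_{j\neq k}|\sigma_j|\geq\theta\epsilon\min\{1,\,2n_k(1-z)-1\}.
\end{equation}

\subsection{The estimating equation}
Let $\Pi$ be the metric projection of $\cV$ onto $\cC$. With $d=\beta-\beta_0$, $x=\cT d$, and constants $M$ and $Q$ to be chosen, define
\begin{align*}
F(\beta)&=\frac{1}{2}\|d\|_{H_0}^2+\frac{M}{2}\|x-\Pi x\|^2+\Phi(x)+Q(d_2+\epsilon d_1/2)^2,\\
u(\beta)&=-\nabla F(\beta)+\kappa_1\cT^*\cK\Pi x.
\end{align*}
The gradient of $\|x-\Pi x\|^2/2$ is $x-\Pi x$. Hence $u(\beta_0)=0$, and $u$ has a Lipschitz constant that does not depend on $\epsilon$ or $p$.

For two points $\beta$ and $\beta'$, write $x-x'=v+v'$ with $v=\Pi x-\Pi x'$. Projections onto convex sets satisfy $\|v\|\leq\|x-x'\|$ and $\langle v',x-x'\rangle\geq\|v'\|^2$. The last two terms of $F$ are convex and $\langle\cK v,v\rangle=0$, so
\begin{align*}
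\{u(\beta')-u(\beta)\}^T(\beta-\beta')&\geq\|\beta-\beta'\|_{H_0}^2+M\|v'\|^2-\kappa_1\|\cK\|\|v\|\|v'\|\\
&\geq\{1-\kappa_1^2\|\cK\|^2/(4M)\}\|\beta-\beta'\|_{H_0}^2.
\end{align*}
Choose $M$ so that the last factor is at least $\kappa_1/\kappa$. Then Assumption~\ref{ass:monotone} holds with $H=(\kappa_1/\kappa)H_0$. By (\ref{eq:cone}), for all $v\in\R^p$,
\[
|v^T(u+\nabla F)|\leq\kappa_1\|\cT v\|\|\Pi x\|\leq\kappa_1\|v\|_{H_0}\|d\|_{H_0}=\kappa\|v\|_H\|d\|_H.
\]
This is Assumption~\ref{ass:defect}.

\subsection{The path of the algorithm}
We say that $\beta$ is in stage $k$ if the following conditions hold.
\begin{enumerate}
  \item $\beta_1=0$ and $\beta_2\in\{0,\epsilon\}$.
  \item For $1\leq j<k$, the coefficients in $I_j$ equal $n_j\epsilon$.
  \item For some integer $0\leq i<n_k$, a fraction $\phi<1$ of the coefficients in $I_k$ equal $(i+1)\epsilon$. The others, which we call lagging, equal $i\epsilon$.
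  \item All remaining coefficients are zero.
\end{enumerate}
The initial value $\beta=0$ is in stage 1. In stage $k$, the point $x$ lies on edge $k$ with $z=(i+\phi)/n_k$, so $\Pi x=x$. The components of $u$ are then as follows.
\begin{itemize}
  \item The lagging members of $I_k$ have score $\sigma_k+\phi\epsilon$. Its other members have the positive score $\sigma_k-(1-\phi)\epsilon$.
  \item The members of any other block $I_j$ have score $\sigma_j$.
  \item Covariate 1 has score $-\sigma_0\pm Q\epsilon^2/2$. At $\beta=0$ this equals $\bar{f}+Q\epsilon^2/2\geq1$.
  \item Covariate 2 has score $Q\epsilon$ if $\beta_2=0$, and $-(Q+1)\epsilon$ if $\beta_2=\epsilon$.
  \item All remaining scores are zero.
\end{itemize}

On edge $k$ we have $\max_j|\sigma_j|\leq C'\lambda_k$ for a constant $C'$. Take $Q=C'/h+2$ and $\epsilon_0=\min\{h,\theta/(2Q)\}$, and suppose that $\|U-u\|_\infty\leq\theta\epsilon/4$ everywhere. Since $n_k(1-z)\geq1-\phi$ and $\theta\leq1/2$, (\ref{eq:margin}) gives
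\[
\sigma_k+\phi\epsilon\geq\max_{j\neq k}|\sigma_j|+\theta\epsilon.
\]
The term $Q\epsilon^2/2$ and the errors in two components of $U$ total at most $3\theta\epsilon/4$. The algorithm must therefore either increase a lagging coefficient of $I_k$ or switch $\beta_2$ between $0$ and $\epsilon$. By induction it can only pass through the stages in order, and it cannot select covariate 1 before it has completed stage $N$.

If $h\lambda_N<\epsilon$, then in stage $N$ every score other than that of covariate 2 is at most $(C'/h+1)\epsilon$ in absolute value. Only covariate 2 is selected there, so stage $N$ is never completed and covariate 1 is never selected.

Otherwise $m_{N+1}$ is defined, and $p<2+m_1+\cdots+m_{N+1}$. Since $m_{N+1}\asymp m_N$, completing stage $N$ requires selecting $m_1+\cdots+m_N\geq cp$ covariates. In this case we also have $\tau_N\leq\epsilon^{-1/(1-2\nu)}$, so $p$ is at most a constant times $\tau_N^{2-2\nu}\leq\epsilon^{-3}$. This proves both parts of the theorem.

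\section{Proof of Theorem~\ref{thm:linear}}
\label{pf:linear}
Let $q=0.98$, $r=1.1$, and $g=(r-q)/(1-r^{-2})$, so that $0<g<0.7<q^3$. For any $N$, partition $\{2,\ldots,p\}$ into blocks $I_1,\ldots,I_N$ of sizes $\lceil(r/q^2)^j\rceil$. This determines $p$. For $j\in\mathbb{Z}$ put $\Delta_j=(1-q/r)(r/q)^j$, so that $\sum_{j\leq0}\Delta_j=1$. With $d=\beta-\beta_0$, let $z_j=-d_1$ for $j\leq0$, $z_j=\Delta_j^{-1}\sum_{i\in I_j}d_i$ for $1\leq j\leq N$, and $z_j=0$ for $j>N$. Let $P$ center each block and set coordinate 1 to zero. Define
\[
\sigma_j=-q^j\{(1-q)z_j+(q+g)(z_{j+1}-z_{j-1}/r)-g(z_{j+3}-z_{j-3}/r^3)\},
\]
and let $u_i=\sigma_j-(Pd)_i$ for $i\in I_j$ and $u_1=-\sum_{j\leq0}\Delta_j\sigma_j$.

Then $u=-Ad$ for a matrix $A$, and $d'^TAd=(Pd')^TPd-\sum_j\Delta_jz_j'\sigma_j$ for any $d'$. The block sizes give $\sum_jr^jz_j^2\asymp\|d-Pd\|_2^2$, so $\|A\|_2$ is bounded by an absolute constant. When $d'=d$ the cross terms cancel, leaving
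\[
d^TAd=\|Pd\|_2^2+(1-q/r)(1-q)\sum_jr^jz_j^2\asymp\|d\|_2^2.
\]
Thus Assumption~\ref{ass:monotone} holds with absolute constants.

For $0\leq k\leq N$, let vertex $k$ be the point with $Pd=0$, $z_j=1$ for $j\leq k$, and $z_j=0$ for $j>k$. Vertex 0 is $\beta=0$. Since $(q+g)/r-g/r^3=1$, the scores at vertex $k$ are
\[
\sigma_j=\begin{cases}q^{k+1},&j=k,\ k+1,\\-gq^j,&j=k-2,\ k-1,\\-gq^j/r^3,&j=k+2,\ k+3,\\0,&\text{otherwise}.\end{cases}
\]
Hence $|\sigma_j|<q^{k+1}$ for $j\notin\{k,k+1\}$. Also $|u_1|<q^{k+1}$, because $-u_1$ is a weighted average of scores, some of which vanish. By linearity, on the open segment from vertex $k-1$ to vertex $k$, block $k$ has a positive score that strictly exceeds all others in absolute value.

Let $\eta_0=\epsilon+\sup_\beta\|U(\beta)-u(\beta)\|_\infty$. We show by induction over the vertices that, as $\eta_0\to0$, the path follows this polygon to within $O(\eta_0)$ until it is close to vertex $N$. Here the constants may depend on $N$. Along each segment, away from vertices $1,\ldots,N$, only the current block can be selected, and only for an increase. A selected coefficient is within $O(\eta_0)$ of the smallest in its block, so $Pd$ remains $O(\eta_0)$.

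Near vertex $k$, where $1\leq k<N$, only blocks $k$ and $k+1$ can be selected, again for an increase. The difference $\sigma_{k+1}-\sigma_k$ vanishes at the vertex, and its derivatives with respect to $z_k$ and $z_{k+1}$ are
\[
q^{k+1}(q+g)/r+q^k(1-q)>0,\qquad q^k(q+g)-q^{k+1}(1-q)>0.
\]
Block $k+1$ can be selected only when this difference is at least $-O(\eta_0)$, and block $k$ only when it is at most $O(\eta_0)$. Since a step in either block increases the difference, the change from block $k$ to block $k+1$ is completed within distance $O(\eta_0)$ of the vertex. This completes the induction.

Close to vertex $N$ every coefficient in every block is positive, and covariate 1 has not been selected.

\end{document}
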